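# Conditions for Prudent Demand When Prices Are Skewed at Every Stage

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that, for two broad classes of price distributions, right skewness makes a risk-neutral demand act with precaution over any finite horizon. The demand has a scalar linear state, a quadratic action cost, and symmetric superquadratic state costs, which may include hard limits. Prices are independent across stages and have finite variance. We call the demand prudent if it buys at least as much as its forecast-based plan whenever that plan keeps future states at or below the midpoint of their range. Prudence holds if every price is a Gaussian term plus an independent variable from the Bondesson class, which includes lognormal, gamma and Pareto prices. For log-concave prices, prudence holds for all such demands if and only if, at each future stage, calls have at least the expected payoff of puts struck equally far from the mean. The proofs construct cones of asymmetric convex functions that the Bellman operator preserves. The results extend to identical price-makers with linear price impact. They can fail for two-point prices, or when a power limit replaces the quadratic action cost.

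## 1 Introduction

A flexible load on a real-time tariff is exposed to a possible price spike in every interval. Its controller must decide how much energy to hold, knowing that both its reserve and its spare capacity are limited. The simplest controller replaces future prices by their means and solves a deterministic problem. For quadratic costs this is optimal [1, 2]. For other costs, an operator would like to know the direction of the error.

Chen and Xu [3] proposed that superquadratic state costs and skewed prices together explain why risk-neutral demand prepares for adverse events. Their main theorem has a single uncertain stage with a two-point price, and their extensions to other distributions also concern one event.

The single-event argument cannot be repeated stage by stage. It uses the symmetry of the cost, and one skewed stage makes the value function asymmetric. The classical theory of precautionary saving does not apply either, because it needs a third derivative of one sign. A cost that penalizes both a low and a high state has a third derivative of both signs. The difficulty is real: Section 6 shows that two consecutive two-point events can reverse the effect.

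This paper therefore asks: *when every future price is uncertain and skewed, which price distributions guarantee precaution, whatever the horizon and the superquadratic cost?*

### 1.1 Summary of contributions and implications

We use the model of [3], with independent finite-variance prices, quadratic action costs and symmetric superquadratic state costs. We compare the optimal purchase with the forecast-based plan when that plan stays at or below the midpoint. In this setting the contributions are:

- **Prudence under heavy-tailed spikes at every stage.** The optimal purchase is at least the planned one for all Gaussian-plus-Bondesson prices. Neither the horizon nor the size or frequency of the spikes is restricted. The inequality is strict under mild conditions (Theorem 1).
- **An exact criterion for log-concave prices.** Prudence for all such demands is equivalent to a call–put inequality that is checked one stage at a time (Theorem 2).
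- **A shape property that survives dynamic programming.** Three- and four-point inequalities replace symmetry. They are preserved by adding costs, by optimizing, and by averaging over these prices.
- **Prudence of identical price-makers.** Both theorems hold in the symmetric equilibrium with linear price impact (Corollary 1). This settles a basic case of the closing question of [3].

Within these assumptions, the results have the following uses:

- **For system operators:** a deterministic model gives a lower bound on the current purchase of a depleted flexible load.
- **For policymakers:** buying above the forecast-based plan is not by itself evidence of risk aversion.
- **For researchers:** a skewed two-scenario model can give the opposite sign to a lognormal model.

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 state the two theorems. Section 6 gives examples and Section 7 concludes. Full proofs are in the appendices.

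## 2 Background and literature review

### 2.1 Storage and demand under uncertain prices

Xu, Korpås and Botterud [4] compute the marginal value of storage recursively under multi-stage price uncertainty. Shen, Ilic and Parsons [5] find precautionary charging in a numerically solved model with uncertain net demand. Yinjun-Wang and Udell [6] find in simulations that uncertainty raises sell bids when stored energy is scarce and can lower them when it is abundant. This dependence on the state is why a condition on the plan is needed. The closest analytical work is [3]. We know of no earlier sign theorem for two-sided superquadratic costs with skewed prices at every stage of an arbitrary horizon.

### 2.2 Prudence and skewness

Leland [7] and Kimball [8] linked precautionary saving to convex marginal utility. Carroll, Holm and Kimball [9] show how risk and one-sided borrowing constraints propagate through many periods.

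Our call–put condition is the skewness condition of Eberl and Klar [10, Theorem 5], with symmetry allowed. Notions of skewness need not survive independent summation [11]. Even functions whose derivative is convex on the positive axis also occur in statistical mechanics, as the class of Ellis, Monroe and Newman [12]. Our proofs borrow three standard devices: reflection comparisons, counting sign changes against polynomials [13], and the first-contact argument of maximum principles.

## 3 Model and Preliminaries

At stage $t\in\{1,\dots,T\}$ the demand observes the price $\lambda_t$ and then buys $p_t\in\mathbb R$. It solves

$$\min\ \mathbb E\sum_{t=1}^T\Big[\lambda_tp_t+\frac{a_t}{2}p_t^2+C_t(x_t)\Big],\qquad x_t=Ax_{t-1}+p_t, \tag{1}$$

over non-anticipatory policies, where $a_t>0$ and $0<A\le1$. Write $\lambda_t=\bar\lambda_t+\xi_t$. The errors $\xi_t$ are independent, with mean zero and finite variance.

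**Definition 1.** *Superquadratic state cost.* Each $C_t$ is even, convex and lower semicontinuous, with $C_t(0)=0$. For some $\ell_t\in(0,\infty]$, it is differentiable on $(-\ell_t,\ell_t)$ and infinite for $|x|>\ell_t$. Its derivative $c_t$ is convex on $[0,\ell_t)$.

This includes powers $|x|^r$ with $r\ge2$, log barriers and hard limits. It also includes the dead-band cost $\Phi_k(x)=\frac12(|x|-k)_+^2$, whose derivative we denote by $\phi_k$.

**Definition 2.** *Plan and prudence.* Fix a stage $s<T$, a state $x_{s-1}$ and an observed price $\lambda_s$. The *plan* $(\bar x_t,\bar p_t)_{t\ge s}$ solves the remaining problem with all future errors set to zero. The errors *induce prudence* if

$$\bar x_t\le0\ \text{ for all }t>s\quad\Longrightarrow\quad p_s\ge\bar p_s, \tag{2}$$

where $p_s$ is the optimal purchase in (1). This must hold for all $s$, $x_{s-1}$, $\lambda_s$, all forecasts, and all $A$, $a_t$, $C_t$ as above.

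From now on we put $\bar\lambda_s=\lambda_s$, $\xi_s=0$ and $\bar\lambda_{T+1}=0$.

**Remark 1.** *The condition on the plan.* It holds if $x_{s-1}\le0$ and $\bar\lambda_t\ge A\bar\lambda_{t+1}$ for all $t\ge s$, for example under a flat nonnegative price path. Indeed, the energy bill is $\sum(\bar\lambda_t-A\bar\lambda_{t+1})x_t$ plus a constant. Replacing every $x_t$ by $-|x_t|$ therefore does not increase the objective, and the plan is unique. If $x_{s-1}$ and all $\bar\lambda_t$ are zero, then so is the plan, and (2) isolates the effect of skewness.

**Definition 3.** *Right skewness.* A mean-zero variable $\xi$ is right-skewed if

$$\Sigma_\xi(k):=\mathbb E(\xi-k)_+-\mathbb E(-\xi-k)_+=\mathbb E\phi_k(\xi)\ge0\qquad\text{for all }k\ge0 .$$

**Dynamic programming around the plan.** Put $m_t=\bar\lambda_t+a_t\bar p_t$ and $m_{T+1}=0$. Optimality of the plan gives $g_t\in\partial C_t(\bar x_t)$ with $m_t-Am_{t+1}+g_t=0$. Define the shortfall $y_t=\bar x_t-x_t$, with $y_{s-1}=0$, and

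$$\hat C_t(y)=C_t(\bar x_t-y)-C_t(\bar x_t)+g_ty\ \ge0 .$$

When the cost is expanded around the plan, the terms in $m_t$ and $g_t$ cancel. Up to terms that do not depend on the policy, what remains is

$$\sum_{t\ge s}\Big[\frac{a_t}{2}\big(y_t-Ay_{t-1}-\xi_t/a_t\big)^2+\hat C_t(y_t)\Big].$$

Let $M_aH(x)=\min_y\{H(y)+\frac a2(y-x)^2\}$ be the Moreau envelope. For closed proper convex $H$, it is convex with Lipschitz derivative and it determines $H$. The value functions satisfy

$$U_T=0,\qquad U_{t-1}(y)=\mathbb E\,M_{a_t}(\hat C_t+U_t)\big(Ay+\xi_t/a_t\big). \tag{3}$$

The optimal $y_s=\bar p_s-p_s$ minimizes $a_sy^2/2+\hat C_s(y)+U_s(y)$. Hence $U_s'(0)\ge0$ implies $p_s\ge\bar p_s$. If $|\bar x_s|<\ell_s$, then $p_s-\bar p_s$ has the sign of $U_s'(0)$.

Below, a *quadratic* is a polynomial of degree at most two.

**Definition 4.** *The invariant cones.* Let $\mathcal K$ consist of the convex functions $U:\mathbb R\to\mathbb R$ with Lipschitz derivative that satisfy:

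- **(K1)** If $0\le z_2<z_3<z_4$ and $P$ is the even quadratic agreeing with $U$ at $-z_2$ and $z_4$, then $U(-z_3)\le P(z_3)$.
- **(K2)** If $0\le z_1<z_2<z_3<z_4$ and $P$ is the quadratic agreeing with $U$ at $z_1,z_2,z_4$, then $U(-z_3)\le P(z_3)$.

Let $\mathcal K_\star$ consist of the members of $\mathcal K$ that also satisfy:

- **(K3)** The function $\zeta\mapsto U(-\sqrt\zeta)$ is convex on $[0,\infty)$.

For even $U$, (K2) says that $U'$ is convex on $[0,\infty)$. For other $U$, it allows this convexity to fail by an amount bounded by the asymmetry $U(z_3)-U(-z_3)$.

## 4 Prudent demand under repeated price spikes

We first treat the heavy-tailed distributions that motivate the question.

**Definition 5.** *Spike-type error.* A variable $\xi$ is of spike type if, for some finite measure $\nu$ on $[0,\infty)$,

$$\log\mathbb E e^{i\zeta\xi}=-\int\frac{\zeta^2}{1-i\zeta\theta}\,\nu(d\theta). \tag{4}$$

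Mass at $\theta=0$ gives a Gaussian term. Mass at $\theta>0$ gives a centered Poisson sum of exponential spikes of mean $\theta$.

The Bondesson class consists of the infinitely divisible laws on $[0,\infty)$ with completely monotone Lévy density. It contains the gamma, lognormal, Pareto and inverse Gaussian laws. It also contains all mixtures of exponential laws, with an atom at zero allowed [14, 15]. By Bernstein's theorem, each of its members with finite variance has the form (4) after centering.

**Theorem 1.** *Prudence under repeated spikes.* For every horizon $T$, independent spike-type errors induce prudence in model (1). The inequality in (2) is strict if, in addition:

- $\xi_{s+1}$ is neither constant nor Gaussian;
- $|\bar x_s|<\ell_s$ and $|\bar x_{s+1}|<\ell_{s+1}$;
- $C_{s+1}$ does not agree with a quadratic on $(-\infty,\bar x_{s+1}]$.

*Sketch of the proof.* There are four steps.

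- Since $\bar x_t\le0$, each marginal cost $\hat C_t'$ dominates that of a symmetric superquadratic cost. It suffices to run (3) with these symmetric costs, which belong to $\mathcal K_\star$ after approximation.
- The Moreau envelope preserves $\mathcal K_\star$. A violation of (K1) or (K2) is witnessed by a parabola, and the witness can be pulled back through the minimization.
- Averaging over one exponential spike preserves $\mathcal K_\star$. We raise the spike probability from zero and show that (K2) cannot fail for a first time. Condition (K3) controls jumps that cross the origin.
- Sums and limits of such spikes give every law (4), and every $U\in\mathcal K_\star$ has $U'(0)\ge0$.

The details are in Appendices A and B. ∎

The distributions and costs may change from stage to stage. As an example, take a log-barrier demand with independent lognormal prices, and suppose its plan stays at or below the midpoint. It then buys strictly more than planned, for every horizon and all positive volatilities.

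## 5 Prudent demand under log-concave prices

The second class includes bounded distributions and two-sided exponential tails. Here the answer is exact. Constants count as log-concave.

**Theorem 2.** *Exact criterion.* Independent log-concave errors $\xi_2,\dots,\xi_T$ induce prudence in model (1) if and only if each of them is right-skewed.

*Sketch of the proof.* A hard limit at one stage shows necessity. For sufficiency we use $\mathcal K$ in place of $\mathcal K_\star$. A decomposition argument shows that (K1) and (K2) imply $\mathbb EU'(Z)\ge0$ for every right-skewed $Z$ with a unimodal density. Conversely, (K1) and (K2) are inequalities of this form. Their test distributions remain unimodal and right-skewed when a right-skewed log-concave error is added. So averaging preserves $\mathcal K$. The details are in Appendix C. ∎

**Remark 2.** *Mixtures and mirror images.* The cones are convex, so the implication (2) also holds for finite-variance mixtures of errors from either one of the two classes. This allows random volatility, drawn independently at each stage. Since $\mathcal K_\star\subset\mathcal K$, right-skewed log-concave stages may precede spike-type stages. Reversing all signs gives the corresponding results for left-skewed prices and plans at or above the midpoint.

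**Corollary 1.** *Identical price-makers.* Let $N$ identical demands with the same current state pay $\lambda_t+\beta_t\sum_jp_t^j$, where $\beta_t\ge0$. Let strategies be functions of the history of $\lambda$. Define the plan as the symmetric Nash equilibrium with zero future errors. Then Theorems 1 and 2 hold for the purchase in the symmetric Nash equilibrium.

*Proof.* Suppose the others use $p^*$. A player's objective then differs from (1), with $a_t$ replaced by $a_t+(N+1)\beta_t$, by a constant minus $\frac{N-1}2\mathbb E\sum\beta_t(p_t-p_t^*)^2$. Both objectives are convex, and they have the same directional derivatives at $p^*$. So $p^*$ is a symmetric equilibrium exactly when it solves the modified problem (1). The same holds with zero errors. ∎

## 6 Case Study

The examples are analytical. In all of them $A=1$, and the forecasts, the current price and the current state are zero. In the first two, $a_t=1$.

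### 6.1 An illustrative example

Let $C_s=0$, and let one further stage remain, with a hard limit $|x_{s+1}|\le k$. The Moreau envelope of this constraint is $\Phi_k$, so

$$U_s'(0)=\Sigma_{\xi_{s+1}}(k). \tag{5}$$

The marginal value of a reserve is thus a call payoff minus a put payoff. For a centered exponential error of scale $\theta\le k$, it equals $\theta e^{-1-k/\theta}$.

### 6.2 Repeated two-point prices

Let two further stages remain, with $C_t=\varepsilon\Phi_1$. Let each error equal $-2$ with probability $3/5$ and $3$ with probability $2/5$. This law is right-skewed and is of the type used in [3]. Expanding (3) in $\varepsilon$ gives

$$U_s'(0)=\varepsilon\big[\mathbb E\phi_1(\xi_{s+1})+\mathbb E\phi_1(\xi_{s+1}+\xi_{s+2})\big]+O(\varepsilon^2)=\varepsilon\Big(\frac15-\frac7{25}\Big)+O(\varepsilon^2).$$

For small $\varepsilon$, the demand buys ahead of one such event but sells ahead of two. Right skewness alone is therefore not enough in Theorem 2.

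### 6.3 A power-limited battery

Replace the action cost by the constraint $|p_t|\le1$. Let $C_t$ be the constraint $|x_t|\le n$ for a positive integer $n$, and let the errors be right-skewed. Write $H_t$ for $C_t$ plus the expected future cost, as a function of $x_t$. It is convex and piecewise linear with integer knots.

We claim that $H_t(j)\ge H_t(-j)$ for $j=1,\dots,n$. This is clear at $t=T$. Assume it at $t$, and put $\alpha=H_t(j)-H_t(j-1)$ and $\beta=H_t(j+1)-H_t(j)$. Then $0\le\alpha\le\beta\le\infty$, and

$$\begin{aligned}H_{t-1}(j)&=H_t(j)-\mathbb E(\xi_t+\alpha)_+-\mathbb E(-\xi_t-\beta)_+,\\ H_{t-1}(-j)&\le H_t(j)-\mathbb E(\alpha-\xi_t)_+-\mathbb E(\xi_t-\beta)_+ .\end{aligned}$$

The difference is at least $\Sigma_{\xi_t}(\alpha)+\Sigma_{\xi_t}(\beta)\ge0$, which proves the claim.

A half-full battery is idle for prices in $[H_t(0)-H_t(1),\,H_t(-1)-H_t(0)]$. The center of this band is therefore at or *below* the mean price. It is strictly below for $n=1$, exponential errors and two remaining stages. Power limits can thus reverse the effect of skewness.

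## 7 Discussion and Conclusion

With quadratic action costs and a plan at or below the midpoint, the mechanism proposed by Chen and Xu persists when all future prices are random. It holds for independent spike-type prices. Among independent log-concave prices, it holds exactly under right skewness. In both cases the value function loses its symmetry but keeps the inequalities (K1) and (K2).

For practice, the examples separate two kinds of physical limit. A limit on stored energy supports precaution under these prices, while a limit on power can work against it.

Three questions are not settled here. We do not know whether unimodality can replace log-concavity in Theorem 2. We do not treat serially correlated prices. We prove the sign of the response, and do not prove that it increases with a measure of skewness.

## Appendix A. The invariant cones

*Overview of the proof.* We describe violations of (K1) and (K2) by sign patterns (Lemma 1). We use this to show that minimization preserves both cones (Lemma 2). The sufficiency statements then reduce to invariance under averaging (Lemma 3).

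We first record some direct consequences of Definition 4. Letting $z_3\uparrow z_4$ in (K1) or (K2) gives

$$U(-x)\le U(x)\qquad(x\ge0), \tag{6}$$

and hence $U'(0)\ge0$. Conditions (K3) and (6) imply (K1). They also imply:

> **(S)** For each $r>0$, the even quadratic tangent to $U$ at $-r$ lies below $U$ on all of $\mathbb R$.

Write $F_z[U]=P(z_3)-U(-z_3)$ for the slack in (K2). The Lagrange and Newton interpolation formulas give

$$F_z[U]=\omega_1\big(U(z_2)-U(z_1)\big)+\big(U(z_2)-U(-z_3)\big)+\omega_4\big(U(z_4)-U(z_2)\big), \tag{7}$$

$$F_z[U]=U(z_3)-U(-z_3)+(z_3-z_1)(z_3-z_2)(z_4-z_3)\,U[z_1,z_2,z_3,z_4]. \tag{8}$$

Here $U[z_1,z_2,z_3,z_4]$ is the third divided difference, and

$$\omega_1=\frac{(z_3-z_2)(z_4-z_3)}{(z_2-z_1)(z_4-z_1)},\qquad \omega_4=\frac{(z_3-z_1)(z_3-z_2)}{(z_4-z_1)(z_4-z_2)}\le\frac{z_3^2}{z_4^2}.$$

So (K1) and (K2) both read $\int U'f\ge0$, with the respective *test weights*

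$$f=\mathbf 1_{[-z_3,-z_2]}+\frac{z_3^2-z_2^2}{z_4^2-z_2^2}\mathbf 1_{[-z_2,z_4]},\qquad f=\omega_1\mathbf 1_{[z_1,z_2]}+\mathbf 1_{[-z_3,z_2]}+\omega_4\mathbf 1_{[z_2,z_4]}. \tag{9}$$

These weights are nonnegative and unimodal, and $\int xf=0$.

Conditions (K1)–(K3) are preserved by positive combinations, dilations $U(x)\mapsto U(\theta x)$ with $\theta>0$, and pointwise limits. They are unaffected by adding or subtracting an even quadratic. Every finite superquadratic cost satisfies them, by (8) and because $c(x)/x$ is nondecreasing for $x>0$.

**Lemma 1.** *Witnesses.* Let $U$ satisfy (6).

(i) (K1) fails at $z$ if and only if some even quadratic $P$ has
$$U(-z_2)<P(z_2),\quad U(-z_3)>P(z_3),\quad U(z_4)<P(z_4).$$

(ii) (K2) fails at $z$ if and only if some quadratic $P$ has
$$U(z_1)>P(z_1),\quad U(z_2)<P(z_2),\quad U(-z_3)>P(z_3),\quad U(z_4)<P(z_4).$$
If (K1) holds, such a $P$ has $P'(0)<0$.

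(iii) In case (i), and in case (ii) when (K1) holds, $U-P$ has signs $-,+,-,+,-$ at five increasing points.

*Proof.* To obtain a witness, perturb the interpolating polynomial slightly. The converses follow from the signs of the interpolation weights.

Suppose (K1) holds in case (ii). By (6), $U(-z_2)<P(z_2)$. So (K1) shows that $\zeta\mapsto P(\sqrt\zeta)$ lies strictly below its chord over $[z_2^2,z_4^2]$ at $z_3^2$. This forces $P'(0)<0$.

For (iii), use (6). In case (i) the points are $-z_4,-z_3,-z_2,z_3,z_4$. In case (ii) they are $-z_4,z_1,z_2,z_3,z_4$, since $P(-z_4)>P(z_4)$. ∎

**Lemma 2.** *Minimization.* The operator $M_a$ maps $\mathcal K$ into $\mathcal K$ and $\mathcal K_\star$ into $\mathcal K_\star$.

*Proof.* By scaling, take $a=1$. Let $U\in\mathcal K$ and $V=M_1U$, and let $Jx$ be the minimizer defining $V(x)$. For $x\ge0$, the trial point $-|Jx|$ shows that $V(-x)\le V(x)$.

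Suppose that $V$ violates (K1), or satisfies (K1) and violates (K2). Let $P$ be a witness. The function $V$ is convex and $V-x^2/2$ is concave, so Lemma 1(iii) forces $0<P''<1$. Hence $P=M_1P_0$ for a convex quadratic $P_0$. Its minimizer map $J_0x=x-P'(x)$ is increasing. Using each minimizer as a trial point in the other problem gives

$$U(Jx)-P_0(Jx)\le V(x)-P(x),\qquad U(\pm J_0x)-P_0(J_0x)\ge V(\pm x)-P(x). \tag{10}$$

We also need an ordering property:

$$V(x)>P(x),\ \ V(x')<P(x')\quad\Longrightarrow\quad(x-x')(J_0x-Jx')>0. \tag{11}$$

To prove it, put $y=J_0x$ and $y'=Jx'$, and add the inequalities

$$\begin{aligned}U(y')+\tfrac12(y'-x)^2&\ge V(x)>P(x)=P_0(y)+\tfrac12(y-x)^2,\\ P_0(y)+\tfrac12(y-x')^2&\ge P(x')>V(x')=U(y')+\tfrac12(y'-x')^2 .\end{aligned}$$

In case (i), $P_0$ is even and $J_0$ is odd. By (11),
$$|J(-z_2)|<J_0z_3<Jz_4.$$
By (10) and (6), $P_0$ witnesses a failure of (K1) for $U$ at these three points.

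In case (ii), $J_0(0)=-P'(0)>0$. By (11),
$$0<J_0z_1<Jz_2<J_0z_3<Jz_4.$$
By (10), $P_0$ witnesses a failure of (K2) for $U$. Both cases are impossible, so $V\in\mathcal K$.

Finally, (K3) says that $\kappa(y)=U'(y)/y$ is nonincreasing on $y<0$. Let $x<0$ and $y=Jx$, so that $x=y+U'(y)$. Since $U'\ge0$ on $[0,\infty)$, we have $y<0$ and $1+\kappa(y)>0$. Then $V'(x)/x=\kappa(y)/(1+\kappa(y))$, and $J$ is increasing. So (K3) passes from $U$ to $V$. ∎

Say that $\xi$ *preserves* a cone if the map $U\mapsto\mathbb EU(\cdot+\xi)$ sends the cone into itself. By dilation, positive multiples of $\xi$ then preserve it too.

**Lemma 3.** *Reduction.* If all future errors preserve $\mathcal K$, or all preserve $\mathcal K_\star$, then (2) holds.

*Proof.* For $t>s$, put $b=-\bar x_t\ge0$ and $\tilde C_t(y)=\hat C_t(|y|)$. If $b<\ell_t$, then $\hat C_t'(y)=c_t(b+y)-c_t(b)$, and $\tilde C_t$ is superquadratic. If $b=\ell_t$, then $\tilde C_t$ is zero at the origin and infinite elsewhere.

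We use right derivatives, taken to be $-\infty$ to the left of the domain and $+\infty$ to its right. Then $\hat C_t'\ge\tilde C_t'$. The only nontrivial case is

$$c_t(b-y)+c_t(b+y)\ge2c_t(b),\qquad 0<y<\ell_t-b .$$

For $y\le b$ this is convexity of $c_t$. For $y>b$ it follows from $c_t(y+b)-c_t(y-b)\ge c_t(2b)\ge2c_t(b)$.

Let $\tilde U_t$ solve (3) with $\tilde C_t$ in place of $\hat C_t$. We have $(M_aH)'(x)=a(x-Jx)$, where $Jx=\inf\{y:H'(y)+a(y-x)\ge0\}$. So $M_a$ preserves the order of derivatives. Backward induction gives $U_s'\ge\tilde U_s'$.

Each $\tilde C_t$ is the increasing limit of the functions $M_n\tilde C_t$. These have Lipschitz derivative. They are also superquadratic: unless the cost is zero, the inverse of the derivative on $v>0$ is the concave function $(\partial\tilde C_t)^{-1}(v)+v/n$.

If $\tilde U_t$ is in the cone, then so is $M_{a_t}(M_n\tilde C_t+\tilde U_t)$, by Lemma 2. These functions increase to $M_{a_t}(\tilde C_t+\tilde U_t)$, which is therefore in the cone. Averaging and dilation put $\tilde U_{t-1}$ in the cone. Hence $U_s'(0)\ge\tilde U_s'(0)\ge0$. ∎

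## Appendix B. Proof of Theorem 1

*Overview of the proof.* Lemma 4 shows that an infinitesimal spike does not reduce the slack in (K2) when that slack is zero. Lemma 5 turns this into invariance under one spike. We then take limits and prove strictness.

Let $E$ be a standard exponential variable, and define

$$L_\theta W(x)=\mathbb EW(x+\theta E)-W(x)-\theta W'(x).$$

For smooth $W$, formula (8) extends $F_z[W]$ continuously to $0\le z_1\le z_2\le z_3\le z_4$. If $z_1=z_2<z_3<z_4$, then $P$ is the Hermite interpolant, and the first term of (7) becomes a positive multiple of $W'(z_2)$.

**Lemma 4.** *Contact inequality.* Let $W$ be smooth with derivatives of polynomial growth. Suppose it satisfies (K2), (K3) and $W'(0)>0$. If $F_z[W]=0$ and $z_3>0$, then $F_z[L_\theta W]\ge0$ for all $\theta>0$.

*Proof.* By dilation, take $\theta=1$ and write $L=L_1$. Put $r=z_3$ and

$$\mathcal ER(x)=\mathbb ER(x+E)=e^x\int_x^\infty R(y)e^{-y}\,dy.$$

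We use the following form of (K2). Suppose $R$ satisfies (K2) and $R(X)=0$. At the points $(X-\sigma,X,X+d,X+\tau)$, with $0<\sigma\le X$ and $0<d<\tau$, formula (7) gives

$$\tau(\tau-d)R(X-\sigma)\le\sigma(\sigma+d)R(X+\tau)-\frac{\sigma\tau(\sigma+\tau)}{d}R(-X-d). \tag{12}$$

*Case 1: $z_3\in\{z_2,z_4\}$.* Here $F_z[W]=W(r)-W(-r)$. Let $R$ be $W$ minus the even quadratic tangent at $-r$. By (S), $R\ge0$, and both $R$ and $R'$ vanish at $\pm r$. So $F_z[LW]=\rho-\mathcal ER(-r)$, where $\rho=\mathcal ER(r)\ge0$.

In (12), take $X=r$, drop the last term and let $d\to0$. Integrating against $e^{-\tau}d\tau$ gives $R(r-\sigma)\le\rho\sigma^2/2$. With (6), this yields $R(-r+\sigma)\le\rho\sigma^2/2$ for $0\le\sigma\le2r$. Therefore

$$\mathcal ER(-r)\le\frac\rho2\int_0^{2r}\sigma^2e^{-\sigma}d\sigma+e^{-2r}\rho\le\rho .$$

*Case 2: $z_2<z_3<z_4$.* Let $P$ be the interpolant in (K2). Put $b=-P'(0)$ and $R(x)=W(x)-P(|x|)$. Every functional $F_{z'}$ annihilates $P(|x|)$, so $R$ satisfies (K2) and (6). Also $R$ vanishes at $z_1,z_2,-z_3,z_4$. Moving one of the four points at a time in (K2), and then using (6), gives

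$$R\le0\ \text{ on }[-z_4,z_2],\qquad R\ge0\ \text{ on }[z_1,\infty). \tag{13}$$

By (K3), $R(-\sqrt\zeta)-b\sqrt\zeta$ is convex in $\zeta$. If $b<0$, then $R(-\sqrt\zeta)$ would be strictly convex with a local maximum at $r^2$. So $b\ge0$. The tangent line of this convex function at $r^2$ gives

$$R(-x)\ge-\frac b{2r}(x-r)^2\qquad(x\ge0). \tag{14}$$

If $z_1=0$, then (13) or Hermite interpolation gives $R'(0+)\le0$. This contradicts $R'(0+)=W'(0)+b>0$. So $z_1>0$.

By (13), $R'$ vanishes at $z_1,z_2,-z_3,z_4$, and $R''(z_2)=0$ if $z_1=z_2$. Thus $F_z[R]=F_z[R']=0$. The operator $L$ sends even quadratics to constants. Away from the origin, it sends $|x|$ to $2e^x\mathbf 1_{x<0}$. Hence

$$F_z[LW]=F_z[\mathcal ER]+2be^{-r}.$$

Put
$$X=z_4,\quad d=X-r,\quad \omega=\omega_4,\quad \rho=\mathcal ER(X)\ge0,\quad I=\int_{z_2}^\infty R(y)e^{-y}dy\ge0.$$

On $[z_1,z_2]$ we have $R=0$, so $(\mathcal ER)'=\mathcal ER\ge0$ there. The first term of (7) for $\mathcal ER$ is therefore nonnegative. By (13), $\mathcal ER(z_2)\ge I$ and $\mathcal ER(-r)\le e^{-r}I$. It follows that

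$$F_z[LW]\ge\omega\rho+2be^{-r}-\gamma I,\qquad\gamma=\omega-1+e^{-r}. \tag{15}$$

If $\gamma\le0$ we are done. Suppose $\gamma>0$. Then $r^2/X^2\ge\omega>1-e^{-r}$, and so

$$2rd<X^2-r^2<\frac{r^2}{e^r-1}\le\min(r,2).$$

Since $r^2+r\le2r+r^3/3\le2\sinh r$, we obtain

$$d<\tfrac12,\qquad rd<1,\qquad X^2+e^{-X}\le e^r. \tag{16}$$

Now insert (14) into (12). For $0<\sigma\le X-z_2$,

$$\tau(\tau-d)R(X-\sigma)\le\sigma(\sigma+d)R(X+\tau)+\frac{2bd}{r}\sigma\tau(\sigma+\tau).$$

By (13), this also holds for $0<\tau\le d$. Integrating against $e^{-\tau}d\tau$ and using $d<1$ gives

$$R(X-\sigma)\le\sigma(\sigma+2)\Big(\rho+\frac{2bd}r\Big).$$

Since $\int_0^X\sigma(\sigma+2)e^{\sigma-X}d\sigma=X^2$, we get $I\le(X^2+e^{-X})\rho+2bdX^2/r$. Finally, $\gamma\le\omega e^{-r}$ and $\omega X^2\le r^2$. With (16),

$$\gamma I\le\omega\rho+2be^{-r}rd\le\omega\rho+2be^{-r}.$$

So the right side of (15) is nonnegative. ∎

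**Lemma 5.** *One spike.* Let $B_q=\chi E-q$, where $\chi$ is an independent Bernoulli variable with mean $q\in[0,1)$. Then $B_q$ preserves $\mathcal K_\star$.

*Proof.* Let $U\in\mathcal K_\star$ and $u=U'$. Condition (K3) is equivalent to

$$xu'(-x)+u(-x)\ge0\qquad\text{for almost every }x>0. \tag{17}$$

*Step 1: smoothing.* Let $K$ be the Lipschitz constant of $u$, and let $\eta$ have a smooth density supported in $[0,\delta]$. Replace $u$ by $u_\delta(x)=\mathbb Eu(x-\eta)+K\delta$. Since $u_\delta\ge u$, the form (9) shows that (K2) is kept. Applying (17) at $x+\eta$, and using $\eta u'\le K\delta$, shows that (17) is kept. As $\delta\to0$ we recover $u$. We may therefore assume that $u$ is smooth, with bounded derivatives of every positive order.

For $\varepsilon>0$, put

$$Y=U+\varepsilon x^4,\qquad Y_q=\mathbb EY(\cdot+B_q),\qquad W_q=Y_q+\varepsilon(1+q)x .$$

Explicitly, $Y_q(x)=(1-q)Y(x-q)+q\,\mathcal EY(x-q)$.

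*Step 2: condition (K3).* Fix $x>0$. Let $R\ge0$ be $Y$ minus the even quadratic tangent at $x_0=-x-q$. Then $R(x_0)=R'(x_0)=0$ and $R''(x_0)\ge0$. Since $(\mathcal ER)'=\mathcal ER-R$,

$$(\mathcal ER)''(x_0)=(\mathcal ER)'(x_0)=\mathcal ER(x_0)\ge0.$$

Averaging over $B_q$ maps even quadratics to even quadratics. Hence $Y_q$ satisfies (17) at $x$. So $W_q$ satisfies (K3), and letting $x\to0$ in (17) gives $W_q'(0)\ge\varepsilon$.

*Step 3: evolution in $q$.* Put $\theta=1-q$ and $G(x)=\mathcal EY(x-q)$. Then $Y_q=G-\theta G'$, and therefore $\mathbb EY_q(\cdot+\theta E)=G$. Differentiating in $q$ gives $\partial_qY_q=G'-Y_q'$. Thus

$$\partial_qW_q=\theta^{-1}L_\theta W_q+\varepsilon x. \tag{18}$$

*Step 4: condition (K2).* The functions $U'''$ and $\mathbb EU(\cdot+B_q)-U$ are bounded, uniformly in $q$. Also $\mathbb EB_q^3\ge0$, and the third divided difference of $x^4$ is $z_1+z_2+z_3+z_4$. So there is $N$ such that, for all $q$,

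$$W_q[z_1,z_2,z_3,z_4]>0\ \text{ if }z_4\ge N,\qquad W_q(x)>W_q(-x)\ \text{ if }x\ge N .$$

By (8), if $F_z[W_q]\ge0$ on the compact set $\{0\le z_1\le\dots\le z_4\le N\}$, then $W_q$ satisfies (K2) everywhere.

By (8) again, $F_z[W_q]/z_3$ extends continuously in $(z,q)$ to this compact set. Its value at $z_3=0$ is $2W_q'(0)>0$. Its minimum is at least $2\varepsilon$ when $q=0$.

Suppose the minimum first vanishes at some $q<1$, at a point $z$. Then $z_3>0$, the function $W_q$ satisfies (K2), and $\partial_qF_z[W_q]\le0$. But (18) and Lemma 4 give $\partial_qF_z[W_q]\ge2\varepsilon z_3>0$, a contradiction. So $W_q$ satisfies (K2) and (K3) for all $q<1$. Let $\varepsilon\to0$. ∎

*Proof of Theorem 1.* The variables preserving $\mathcal K_\star$ are closed under positive scaling and independent sums. They are also closed under convergence in law with bounded variances, because $U(x+\cdot)-U(\cdot)$ is Lipschitz for each $x$.

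The sum of $n$ independent copies of $\theta B_{r/n}$ converges in this sense to the law (4) with $\nu=r\theta^2\delta_\theta$. Every finite $\nu$ is a weak limit of finitely supported measures on $(0,\infty)$ with the same mass. The corresponding laws (4) converge, and their variances equal twice that mass. So every spike-type error preserves $\mathcal K_\star$, and Lemma 3 gives (2).

For strictness, use the notation of Lemma 3. Put $V=M_{a_{s+1}}(\tilde C_{s+1}+\tilde U_{s+1})\in\mathcal K_\star$ and $\xi=\xi_{s+1}/a_{s+1}$. It suffices to rule out $\mathbb EV'(\xi)=0$, so assume this equality.

The measure $\nu$ of $\xi$ charges a compact subinterval of $(0,\infty)$. Hence $\xi$ has the law of $\xi'+X_1$, where $\xi'$ is of spike type and $(X_\tau)$ is an independent centered compound Poisson process. Its drift is $-m<0$. Its Lévy density $\pi$ is a mixture of exponentials with scales in that subinterval, so $\pi'<0$.

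Put $W_\tau=\mathbb EV(\cdot+\xi'+X_\tau)\in\mathcal K_\star$. Let $R_h\ge0$ be $W_{1-h}$ minus its even tangent quadratic at $-mh$. Since $W_1'(0)=0$ and $\mathbb E|X_h|=O(h)$, these quadratics have bounded coefficients as $h\to0$. Conditioning on the number of jumps and integrating by parts,

$$0=W_1'(0)=\mathbb ER_h'(X_h)=h\int_0^\infty R_h(x-mh)\,|\pi'(x)|\,dx+O(h^2).$$

A subsequential limit $R\ge0$ of the $R_h$ therefore vanishes on $[0,\infty)$. By (6) it vanishes everywhere. So $W_1$ is an even quadratic.

Wiener's theorem [16] states that a bounded function vanishes almost everywhere if its convolution with an integrable function vanishes and that function's Fourier transform has no zeros. The characteristic function (4) has no zeros. After a further Gaussian convolution, the theorem shows that $V''$ is constant. Also $V'(0)=\mathbb EV'(\xi)=0$.

So $V$ is an even quadratic. Since $\tilde C_{s+1}$ is finite near zero, $\tilde C_{s+1}+\tilde U_{s+1}$ is an even quadratic too. Both summands satisfy (K3), so $\tilde C_{s+1}(\sqrt\zeta)$ is affine in $\zeta$. Then $C_{s+1}$ is quadratic on $(-\infty,\bar x_{s+1}]$, contrary to assumption. ∎

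## Appendix C. Proof of Theorem 2

*Overview of the proof.* Lemma 6 extends the inequalities for the test weights (9) to all unimodal right-skewed densities. Lemma 7 applies this to a test weight convolved with a price error.

**Lemma 6.** *Unimodal tests.* Let $f\ge0$ be unimodal, with $\int(1+|x|)f<\infty$, $\int xf=0$, and $\int\phi_kf\ge0$ for all $k\ge0$. Then $\int U'f\ge0$ for every $U\in\mathcal K$.

*Proof. Step 1: a discrete statement.* For a finitely supported signed measure $\mu$ on $[0,\infty)$, put

$$S_\mu(k)=\int(r-k)_+^2\,\mu(dr).$$

Call $\mu$ *admissible* if it has total mass zero, $S_\mu(0)=0$, and $S_\mu\ge0$ on $[0,\infty)$. The largest atom of a nonzero admissible $\mu$ has positive weight. The weights change sign at least twice, since $\mu$ annihilates $1$ and $r^2$. The *first run* is the initial block of atoms whose weights have a common sign.

Define $\Lambda(\mu)=\sum_r\mu\{r\}U(\pm r)$. Here the sign is chosen to minimize the term for atoms in the first run, and to maximize it for all other atoms. By (6), the choice depends only on the sign of the weight and on membership of the first run.

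We claim that $\Lambda(\mu)\ge0$ for admissible $\mu$. We use induction on the number of atoms, starting from $\mu=0$.

*Splitting.* Suppose $S_\mu(z)=0$ and $S_\mu$ takes positive values on both sides of $z$. Then $S_\mu'(z)=0$. Put

$$\mu^R=\mu|_{(z,\infty)}-\mu\big((z,\infty)\big)\delta_z,\qquad\mu^L=\mu-\mu^R .$$

Then $S_{\mu^R}=S_\mu\mathbf 1_{k>z}$ and $S_{\mu^L}=S_\mu\mathbf 1_{k<z}$. Both measures are nonzero and admissible. Each has at least three atoms and they share at most one, so each has fewer atoms than $\mu$.

The measures $\mu$ and $\mu^L$ have the same first run. An atom of $\mu^L$ at $z$ is last and positive. An atom of $\mu^R$ at $z$ is first and negative, since $S_\mu''(z+)\ge0$. Both are evaluated at $+z$. Hence $\Lambda(\mu)\ge\Lambda(\mu^L)+\Lambda(\mu^R)\ge0$.

*Subtracting.* Now let $\mu\ne0$ be any admissible measure. If its first run is positive, choose one atom from each of the first three runs. Let $\beta$ carry the coefficients of (K1) at these points. If the first run is negative, there are at least four runs. Choose one atom from each of the first four, and let $\beta$ carry the coefficients of (K2).

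In both cases $\beta$ has the same signs as $\mu$ at these points, has mass zero, and satisfies $S_\beta(0)=0$. The inequality $\Lambda(\beta)\ge0$ is exactly (K1) or (K2).

Take the largest $t\ge0$ such that $\mu'=\mu-t\beta$ is admissible and no weight has reversed sign. Surviving atoms of the old first run lie in the new first run. So $\Lambda(\mu)\ge t\Lambda(\beta)+\Lambda(\mu')$. If an atom has vanished, or if $\mu'$ can be split, we are done.

Otherwise $\{S_{\mu'}>0\}$ is an interval. We show that $S_\beta\le KS_{\mu'}$ for some $K$, which contradicts the maximality of $t$. Only the two endpoints need checking.

- The right endpoint is the largest atom. There $S_{\mu'}$ vanishes to exactly second order, and $S_\beta$ to at least second order.
- If $S_{\mu'}'(0+)>0$, the left endpoint is zero, and $S_\beta(k)=O(k)$.
- If $S_{\mu'}'(0+)=0$, let $r_1$ be the smallest atom. Then $S_{\mu'}(k)=-\mu'\{r_1\}(k-r_1)_+^2$ up to the next atom. So the first run is negative, $\beta$ annihilates all quadratics, and $S_\beta(k)=O((k-r_1)_+^2)$.

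This proves the claim.

*Step 2: step functions.* Let $f$ be a step function with compact support. Then $\int U'f=\sum_ej_eU(e)$, where $j_e=f(e-)-f(e+)$. The measure $\mu=\sum_ej_e\delta_{|e|}$ is admissible, because $S_\mu(k)=2\int\phi_kf$.

Choose a mode $m$ such that neither $m$ nor $-m$ is a jump point. The jumps with $|e|<|m|$ have a common sign, so they lie in the first run. For $|e|>|m|$, the jump $j_e$ has the sign of $e$. By (6), $\int U'f\ge\Lambda(\mu)\ge0$.

*Step 3: approximation.* Let $f$ have mode $m$, and put $\alpha=|m|+1$. Choose step functions $f_n\ge0$, unimodal about $m$ and supported in $[-R_n,R_n]$ with $R_n\ge\alpha$, such that

$$\varepsilon_n=\int(1+|x|)\,|f-f_n|\to0 .$$

We may arrange that $\int xf_n=0$, by adding small multiples of $\mathbf 1_{[-\alpha,m]}$ or $\mathbf 1_{[m,\alpha]}$. Since $|\phi_k(x)|\le|x|$ and $|\phi_k(x)-x|\le k$, we have $\int\phi_kf_n\ge-\varepsilon_n\min(k,1)$.

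With $b=4R_n$, put

$$g_n=\frac{2}{\alpha^2-m^2}\mathbf 1_{[-\alpha,m]}+\frac{2}{b^2-m^2}\mathbf 1_{[m,b]} .$$

Then $\int xg_n=0$, and $\int(1+|x|)g_n$ is bounded in $n$. For $k\le R_n$,

$$\int\phi_kg_n\ge1-\frac{2k}b-\Big(1-\frac k\alpha\Big)_+\ge\frac{\min(k,1)}{2\alpha}.$$

For $k>R_n$, we have $\int\phi_kf_n=0\le\int\phi_kg_n$. So Step 2 applies to $f_n+2\alpha\varepsilon_ng_n$. Since $U'$ has linear growth, letting $n\to\infty$ finishes the proof. ∎

**Lemma 7.** *Log-concave averaging.* Every right-skewed log-concave $\xi$ preserves $\mathcal K$.

*Proof.* We may assume that $\xi$ is not constant. We first show that $V_k=\mathbb E\Phi_k(\cdot+\xi)$ belongs to $\mathcal K$ for each $k\ge0$.

For $r\ge0$,
$$V_k(r)-V_k(-r)=\mathbb E\psi(\xi),\qquad \psi(y)=\int_{y-r}^{y+r}\phi_k .$$
The function $\psi$ is odd. Its derivative is the length of $[y-r,y+r]\setminus[-k,k]$, which is nonnegative and nondecreasing for $y\ge0$. So $\psi$ is a nonnegative mixture of the functions $\phi_j$. Right skewness then gives (6) for $V_k$.

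Ibragimov's theorem [17] states that the convolution of a log-concave density with a unimodal density is unimodal. Hence $V_k''(x)=1-\mathbb P(|x+\xi|\le k)$ is first nonincreasing and then nondecreasing. Suppose $V_k-P$ had signs $-,+,-,+,-$ for some quadratic $P$. Then $V_k''-P''$ would have signs $-,+,-$ at three increasing points, which is impossible. By Lemma 1, $V_k\in\mathcal K$.

Now let $f$ be a test weight from (9), and put $g(x)=\mathbb Ef(x-\xi)$. It is unimodal by Ibragimov's theorem. It also satisfies $\int xg=0$ and $\int\phi_kg=\int V_k'f\ge0$. For any $U\in\mathcal K$, Lemma 6 gives

$$\int\mathbb EU'(x+\xi)\,f(x)\,dx=\int U'g\ge0 .$$

So $\mathbb EU(\cdot+\xi)$ satisfies (K1) and (K2). ∎

*Proof of Theorem 2.* Sufficiency follows from Lemmas 3 and 7.

For necessity, suppose $\Sigma_{\xi_t}(k)<0$ for some $t\ge2$. Then $k>0$, because $\Sigma_{\xi_t}(0)=0$. Take $s=t-1$, $A=1$ and all $a_\tau=1$. Set the forecasts, the current price and the current state to zero. Let $C_t$ be the hard limit $|x|\le k$, and let all other state costs vanish. The plan is identically zero. As in (5), $U_s'(0)=\Sigma_{\xi_t}(k)<0$. So $p_s<\bar p_s$, and (2) fails. ∎
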